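# A centre-independent fingerprint and a parallel equivalence test for bidirectional automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give an explicit list of polynomially many weighted word counts that determines the language of any bidirectional deterministic finite automaton (biDFA) with at most $n$ states, whatever its centre function. We call this list a fingerprint. The result extends to weighted automata over fields of characteristic zero with a fixed number of tapes, each read from both ends. For rational weights and a fixed number of tapes, we conclude that equivalence is $\mathrm{C_=L}$-complete, just as for ordinary weighted automata. In particular, equivalence of biDFAs and of unambiguous linear grammars is in $\mathrm{NC}^2$, and biDFA minimisation is NP-complete. In characteristic zero, the construction also gives one explicit tuple of polynomial-size matrices on which no nonzero noncommutative skew circuit of a given size vanishes. The exponents are large, so these are complexity results rather than practical methods.

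## 1 Introduction

Comparing two deterministic finite automata (DFAs) is easy. Both read their input in the same order, so they can be run side by side. Moreover, each language has a canonical minimal automaton, which can be computed without looking at any other model. Active learning depends on such comparisons, since every hypothesis has to be checked against the target.

A bidirectional DFA (biDFA) reads its input from both ends, and its current state decides which end comes next. It can therefore recognise languages such as the palindromes. The position at which the two heads meet is called the centre of the word. Dieck and Verwer showed that the Myhill–Nerode theorem and the $L^*$ algorithm carry over to biDFAs once the centre of every word is fixed [9,10].

Without a fixed centre function, both ways of comparing automata break down. Two biDFAs for the same language can drift arbitrarily far apart on an input, and the canonical automaton depends on the centre function. Dieck and Verwer leave open whether equivalence is decidable and conjecture that it is in co-NP [10].

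In this paper, we construct a complete invariant that does not involve the centre. We assign explicit integer vectors to words and add them up over the language, separately for each length. Our main theorem says that polynomially many of the resulting numbers determine the language of a biDFA with at most $n$ states. The vectors depend only on $n$ and the alphabet. The theorem also holds for weighted automata in characteristic zero with any fixed number of tapes, each carrying two heads.

This fingerprint is an iterated matrix product, so it can be computed in parallel. For rational weights and a fixed number of tapes, we obtain the exact complexity of equivalence. It is complete for $\mathrm{C_=L}$, a subclass of $\mathrm{NC}^2$ and hence of P. This proves the conjecture in a much stronger form. It also covers probabilistic bidirectional Mealy machines. Since the fingerprint is defined from the behaviour of an automaton alone, it further yields a black-box identity test for noncommutative skew circuits.

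The proof replaces each letter by the inverse of a differential operator, so that an automaton becomes a single formal series $g$. We then find a differential operator of polynomial degree that turns $g$ into a polynomial without cancelling its leading term. It follows that a nonzero $g$ has an early nonzero coefficient, much as a nonzero fraction with a small denominator cannot be very close to zero.

### 1.1 Related work

Automata that read from both ends go back to Rosenberg's characterisation of the linear languages [20]. Jirásková and Klíma studied the deterministic model and showed that emptiness of intersection is undecidable [15]. Equivalence is in NL if one of the languages is regular [15] or if the centre functions agree [10]. The Myhill–Nerode theorems of Dieck and Verwer [9] and of Nagy [17] both depend on a choice of head movements.

For one-way automata with several tapes, Friedman and Greibach solved the deterministic two-tape case in polynomial time [12]. Harju and Karhumäki proved decidability for any number of tapes, also with multiplicities [13]. For a fixed number of tapes, Worrell gave a randomised polynomial-time algorithm [21], and Arvind, Chatterjee and Mukhopadhyay gave a deterministic one [2]. These results apply to biDFAs when the centre is marked in the input. Without a marker, different pairs of half-words can spell the same word. For ordinary weighted automata, Černý and Seppelt place equivalence in $\mathrm{C_=L}$ [6].

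The work closest to our method is a preprint by OpenAI [19]. It constructs one polynomial-size matrix tuple that detects all nonzero noncommutative formulas and branching programs of a given size, improving the quasipolynomial construction of Forbes and Shpilka [11]. It encodes words by iterated integrals [7], bounds an order of vanishing, and truncates. We follow the same plan, and our letters are formal versions of its integration operators.

The vanishing bound in [19] uses a small system of ordinary differential equations, obtained from a small one-way automaton. Palindromes have no such automaton [18], so we need a different bound that allows multiplication on both sides. That bound is our main technical contribution. For skew circuits, deterministic identity testing is listed as open in [3], even when the circuit is given.

Three further ingredients are borrowed. Makar-Limanov discovered that fractions of differential operators can generate a free algebra [16]. Our proof of linear independence adapts an argument of Deneufchâtel, Duchamp, Hoang Ngoc Minh and Solomon [8]. Finally, we use a degree bound of Aschenbrenner and Leykin [4]. Table 1 summarises the results.

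| Problem | Cited work | This paper |
|---|---|---|
| Equivalence of biDFAs | Open in [10] | **In $\mathrm{C_=L}\subseteq\mathrm{NC}^2$** |
| Weighted equivalence, $m$ one-way tapes | In P [2] | **$\mathrm{C_=L}$-complete** |
| Weighted equivalence, $m$ bidirectional tapes | – | **$\mathrm{C_=L}$-complete** |
| Minimisation of biDFAs | NP-hard [9] | **NP-complete** |
| Explicit polynomial-size matrix test | Branching programs [19] | **Skew circuits** |

**Table 1.** The number $m$ of tapes is fixed. Weights are rational in rows two and three, and the last row is for characteristic zero.

## 2 Background

In this section, we introduce the automata, the ring in which we evaluate them, and the results we use from other works. The alphabet is $\Sigma=\{0,\dots,k-1\}$, the empty word is $\lambda$, and $K$ is a field of characteristic zero. We regard letters as elements of $K$.

An input for $m$ tapes is a tuple $w=(w_1,\dots,w_m)$ of words, with total length $|w|$. A *head* is a pair $(i,\mathsf l)$ or $(i,\mathsf r)$ with $1\le i\le m$. A *move* consists of a head and a letter. The move $(i,\mathsf l,a)$ removes a leading $a$ from tape $i$, and $(i,\mathsf r,a)$ removes a trailing $a$. A sequence of moves *consumes* $w$ if it can be applied to $w$ and leaves all tapes empty. Every sequence consumes exactly one input.

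**Definition 1 (Weighted biautomaton).** *A weighted biautomaton $B$ with $n$ states consists of a row $\iota\in K^{1\times n}$, a column $\varphi\in K^n$ and a matrix $M_\tau\in K^{n\times n}$ for each move $\tau$. Its behaviour is*
$$f_B(w)=\sum_{\tau_1\cdots\tau_\ell\text{ consumes }w}\iota M_{\tau_1}\cdots M_{\tau_\ell}\varphi .$$
*Two biautomata are equivalent if they have the same behaviour.*

A biDFA with states $Q_l\cup Q_r$ and transition function $\delta$ is a special case with $m=1$. The entry $(q,\delta(q,a))$ is $1$ in $M_{(1,\mathsf l,a)}$ if $q\in Q_l$, and in $M_{(1,\mathsf r,a)}$ if $q\in Q_r$. All other entries are $0$. The vectors $\iota$ and $\varphi$ indicate the initial and accepting states. Each word has exactly one run, so $f_B$ is the characteristic function of the language.

Taking the disjoint union of $B_1$ and $B_2$ and negating one initial row gives a *difference automaton* with behaviour $f_{B_1}-f_{B_2}$.

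**Definition 2 (Pseudo-differential operators).** *Over a field of characteristic zero, let $\mathcal P$ consist of the formal sums*
$$\sum_{\alpha,\beta\in\mathbb Z^m}c_{\alpha\beta}\,z^\alpha\partial^\beta$$
*in which the exponents of all $2m$ variables $z_i,\partial_i$ are bounded above. Variables with different indices commute, powers of one variable multiply as usual, and*
$$\partial_i^{\,b}z_i^{\,a}=\sum_{j\ge0}\binom bj\,a(a-1)\cdots(a-j+1)\;z_i^{\,a-j}\partial_i^{\,b-j}\qquad(a,b\in\mathbb Z).\tag{1}$$

Each coefficient of a product is a finite sum. Rule (1) is the standard composition rule for pseudo-differential operators and makes $\mathcal P$ an associative ring (see [5]).

The *degree* of a monomial is the sum of its exponents. For $p\neq0$, let $\deg p$ be the largest degree occurring in $p$, and put $\deg0=-\infty$. The *symbol* $\operatorname{sym}(p)$ is the part of degree $\deg p$, read as a commutative Laurent polynomial with $\xi_i$ in place of $\partial_i$. The terms with $j>0$ in (1) have lower degree. Thus, for nonzero $p$ and $q$,
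$$\operatorname{sym}(pq)=\operatorname{sym}(p)\operatorname{sym}(q),\qquad\deg(pq)=\deg p+\deg q.\tag{2}$$
The elements without negative exponents form a subring $\mathcal A$, the *Weyl algebra*. Its nonzero elements have degree at least $0$.

Given a monomial order, a *Gröbner basis* of a left ideal $I$ is a finite subset of $I$ such that the leading monomial of every nonzero element of $I$ is divisible, exponent by exponent, by the leading monomial of a member. We use the following special case of [4, Theorem 0.1].

**Proposition 1 (Aschenbrenner and Leykin).** *Consider a Weyl algebra over a field, with central variables adjoined and $\nu$ generators in total. Fix any monomial order. Every left ideal generated by elements of total degree at most $d$ has a Gröbner basis whose elements have total degree at most $2(d^2/2+d)^{2^{\nu-1}}$.*

The result in [4] is stated for quadric algebras of solvable type. Our algebras are of this type for every monomial order, because all commutators of generators are constants.

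Finally, GapL is the class of functions that count accepting minus rejecting paths of a nondeterministic logspace machine running in polynomial time. It contains the entries of iterated products of integer matrices, and it is closed under logspace preprocessing and under sums and products of polynomially many values. The class $\mathrm{C_=L}$ consists of the zero sets of GapL functions. We have $\mathrm{NL}\subseteq\mathrm{C_=L}\subseteq\mathrm{NC}^2$, and problems in $\mathrm{NC}^2$ can be solved in polynomial time and also in space $O(\log^2 n)$. See [1] for these classes.

## 3 The algorithm

In this section, we define the fingerprint and show how to compute it. For a tape $i$ and a letter $a$, put
$$\theta_{i,a}=(z_i-a)\partial_i,\qquad x_{i,a}=\partial_i^{-1}(z_i-a)^{-1},$$
where $(z_i-a)^{-1}=\sum_{h\ge0}a^hz_i^{-h-1}$ and $0^0=1$. These two elements of $\mathcal P$ are inverse to each other.

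For an input $w$, replace every letter $a$ on tape $i$ by $x_{i,a}$ and multiply in order, tape by tape. Call the result $x_w$. Factors from different tapes commute. The element $x_w$ has no positive exponents, and its degree is $-2|w|$.

Let $\mathcal T_D$ be the space of elements of $\mathcal P$ without positive exponents, taken modulo those of degree below $-D$. Its dimension is $\binom{D+2m}{2m}$.

**Definition 3 (Fingerprint).** *The fingerprint of depth $D$ of a function $f$ from inputs to $K$ is the following list of elements of $\mathcal T_D$:*
$$\Phi_D(f)=\Big(\sum_{|w|=\ell}f(w)\,x_w\Big)_{0\le\ell\le D/2}.$$

In words, each coordinate of the fingerprint is a weighted count of the inputs of one length. The definition mentions neither an automaton nor a centre function.

For a move $\tau$ on tape $i$ with letter $a$, let $X_\tau$ multiply by $x_{i,a}$ on the side of the head of $\tau$. These maps have explicit matrices. Write $e_{p,q}=z_i^{-p}\partial_i^{-q}$ and $c^{(j)}=c(c+1)\cdots(c+j-1)$. Rule (1) gives
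$$\begin{aligned}
x_{i,a}\,e_{p,q}&=\sum_{h,j\ge0}a^h\,(p+h+1)^{(j)}\;e_{p+h+j+1,\;q+j+1},\\
e_{p,q}\,x_{i,a}&=\sum_{h,j\ge0}a^h\binom{q+j}{j}(h+1)^{(j)}\;e_{p+h+j+1,\;q+j+1}.
\end{aligned}\tag{3}$$
The variables of the other tapes are unaffected. Hence $X_\tau$ acts on $\mathcal T_D$ by a matrix of nonnegative integers. For example, with one tape, the coefficient of $e_{4,3}$ is $5$ for the word $01$ and $4$ for the word $10$.

If $\tau_1\cdots\tau_\ell$ consumes $w$, induction on $\ell$ gives $X_{\tau_1}\cdots X_{\tau_\ell}(1)=x_w$. The right-hand side does not depend on where the heads met. For a biautomaton $B$ and a column $y\in\mathcal P^n$, define
$$T(y)=\sum_\tau M_\tau X_\tau(y),$$
with $X_\tau$ applied to each entry. Expanding $T^\ell$ gives
$$\iota\,T^\ell(\varphi)=\sum_{|w|=\ell}f_B(w)\,x_w.\tag{4}$$

Algorithm 1 uses (4) to compute and compare two fingerprints. The depth is
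$$D(m,k,n)=(2mkn+2)^{2^{4m+2}}.$$

```
input : Weighted biautomata B1, B2 with m tapes, k letters
        and n states in total
output: Whether B1 and B2 are equivalent

1  D ← D(m, k, n);
2  Build the matrices of all X_τ on T_D from (3);
3  for B = (ι, (M_τ), φ) in {B1, B2} do
4      y ← φ;                 // a column of elements of T_D
5      for ℓ = 0, ..., D/2 do
6          Φ[B, ℓ] ← ι y;
7          y ← Σ_τ M_τ X_τ(y);
8  return whether Φ[B1, ℓ] = Φ[B2, ℓ] for all ℓ
```
**Algorithm 1:** Equivalence test by fingerprints

### 3.1 Correctness and running time

Equivalent automata clearly have equal fingerprints. The converse is our main result.

**Theorem 1 (Fingerprint theorem).** *Let $B$ be a weighted biautomaton over a field of characteristic zero, with $m$ tapes, $k$ letters and at most $n$ states. Let $D\ge D(m,k,n)$. If $\Phi_D(f_B)=0$, then $f_B=0$. Consequently, two such automata with at most $n$ states in total are equivalent if and only if their fingerprints of depth $D$ agree.*

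The proof needs three lemmas. The first shows that no information is lost before truncation.

**Lemma 1.** *The elements $x_w$ are linearly independent over $K$.*

*Proof.* First let $m=1$. Expansion in powers of $z^{-1}$ embeds $K(z)$ in $\mathcal P$, and $\partial\rho=\rho\partial+\rho'$ for $\rho\in K(z)$. We prove independence with left coefficients in $K(z)$. If $w\ne\lambda$, every monomial of $\rho x_w$ has a negative exponent of $\partial$. Thus the coefficient of $x_\lambda=1$ is zero in every relation.

Suppose $\sum_w\rho_wx_w=0$ is a nontrivial finite relation. Order words by length and then lexicographically. Choose the relation so that its largest word $w_0\neq\lambda$ is as small as possible, and scale it so that $\rho_{w_0}=1$.

Multiply on the left by $\partial$. Since $\partial x_{aw}=(z-a)^{-1}x_w$, we obtain a relation with coefficients
$$\tilde\rho_w=\rho_w'+\sum_{a\in\Sigma}\frac{\rho_{aw}}{z-a}.$$
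These vanish for $w\ge w_0$, so by minimality they all vanish. For $|w|=|w_0|$ this says $\rho_w'=0$, and hence $\rho_w\in K$. Write $w_0=a_0v$. Then
$$\rho_v'=-\sum_{a\in\Sigma}\frac{\rho_{av}}{z-a}$$
has residue $-1$ at $a_0$. This is impossible for the derivative of a rational function.

For general $m$, the coefficient array of $x_w$ is the tensor product of the arrays for $w_1,\dots,w_m$. Tensor products of independent families are independent. □

From now on, we take $\mathcal P$ and $\mathcal A$ over $\mathbb F=K(t)$, where the indeterminate $t$ will record the input length.

Let $\mathcal W$ be the $\mathbb F$-algebra with generators $z_h,\partial_h$ for each of the $2m$ heads $h$. Generators of different heads commute. The commutator $\partial_hz_h-z_h\partial_h$ is $1$ for left heads and $-1$ for right heads. Up to a change of signs, $\mathcal W$ is a Weyl algebra with $4m$ generators. Write $\mathcal W_j$ for its elements of degree at most $j$. Symbols of its elements lie in the polynomial ring $S=\mathbb F[z_h,\xi_h : h\text{ a head}]$.

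We make $\mathcal P$ a left $\mathcal W$-module. The generators of head $(i,\mathsf l)$ multiply by $z_i$ and $\partial_i$ on the left, and those of $(i,\mathsf r)$ multiply on the right. This respects the relations of $\mathcal W$, and it maps $\mathcal A$ into $\mathcal A$.

Some nonzero operators annihilate nonzero elements. For example, $z_{(i,\mathsf l)}-z_{(i,\mathsf r)}$ annihilates $1$. This is how the unmarked centre shows up in the algebra, and we have to avoid such operators. Let $\pi$ be the ring homomorphism on $S$ that sends $z_h$ to $z_i$ and $\xi_h$ to $\xi_i$ for both heads $h$ of tape $i$. Call a nonzero $s\in\mathcal W$ *safe* if $\pi(\operatorname{sym}s)\ne0$.

**Lemma 2.** *If $s$ is safe and $p\in\mathcal P$ is nonzero, then $s\cdot p\neq0$ and $\deg(s\cdot p)=\deg s+\deg p$.*

*Proof.* By (2), a monomial $b$ of $\mathcal W$ maps $p$ to an element of degree $\deg b+\deg p$ with symbol $\pi(\operatorname{sym}b)\operatorname{sym}(p)$. Hence $s\cdot p$ has no terms of degree above $\deg s+\deg p$. Its part of that degree is $\pi(\operatorname{sym}s)\operatorname{sym}(p)\neq0$. □

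The next lemma supplies a safe operator of small degree, which will serve as the denominator of an automaton.

**Lemma 3 (Small safe denominators).** *Let $N\ge2$ and $P=\operatorname{diag}(\Theta_1,\dots,\Theta_N)-C$. Suppose that $C\in\mathbb F^{N\times N}$ and that each $\Theta_\nu\in\mathcal W$ has symbol $z_h\xi_h$ for some head $h$. For every $\mu\in\mathbb F^{1\times N}$, the left ideal*
$$J=\{s\in\mathcal W: s\mu\in\mathcal W^{1\times N}P\}$$
*contains a safe element of degree at most $(N+2)^{2^{4m+2}}$.*

*Proof.* We first find a safe element of any degree, using the standard comparison of filtrations on a module [5]. We then lower its degree.

*Existence.* Let $V=\mathcal W^{1\times N}/\mathcal W^{1\times N}P$. Let $V_j$ be the image of $\mathcal W_j^{1\times N}$, so that $V_j=0$ for $j<0$. Put $E=\prod_hz_h\partial_h$, of degree $e=4m$. We claim that
$$E\,V_j\subseteq V_{j+e-1}.\tag{5}$$

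Take $b\in\mathcal W_j$ and a unit row $\epsilon_\nu$. Since $\operatorname{sym}\Theta_\nu$ divides $\operatorname{sym}E$, there is an $E'\in\mathcal W_{e-2}$ with
$$Eb-bE'\Theta_\nu\in\mathcal W_{j+e-1}.$$
In $V$ we have $\Theta_\nu\epsilon_\nu=\epsilon_\nu C$, which lies in $V_0$. Thus the class of $bE'\Theta_\nu\epsilon_\nu$ lies in $V_{j+e-2}$, and (5) follows.

Let $\bar\mu\in V_0$ be the class of $\mu$, and put $U_j=\mathcal W\bar\mu\cap V_j$. Then $\bigoplus_jU_j/U_{j-1}$ is a graded submodule of the finitely generated $S$-module $\bigoplus_jV_j/V_{j-1}$. By Hilbert's basis theorem, it is generated by the classes of finitely many elements $b_\gamma\bar\mu\in U_{j_\gamma}$. Induction on $j$ gives
$$U_j=\sum_\gamma\mathcal W_{j-j_\gamma}\,b_\gamma\bar\mu .$$
Hence there is an integer $\kappa\ge0$ with $U_j\subseteq\mathcal W_{j+\kappa}\,\bar\mu$ for all $j$. Together with (5), this yields
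$$E^{\kappa+1}\bar\mu\in U_{(\kappa+1)(e-1)}\subseteq\mathcal W_{(\kappa+1)e-1}\,\bar\mu .$$
So $J$ contains an element that differs from $E^{\kappa+1}$ only by terms of lower degree. The map $\pi$ sends its symbol to $\prod_i(z_i\xi_i)^{2(\kappa+1)}$, so it is safe.

*Degree.* Adjoin central variables $u,v$ to $\mathcal W$, and encode a row $(s_0,\dots,s_N)$ as $\sum_\nu s_\nu u^\nu v^{N-\nu}$. Let $I$ be the left ideal generated by the encodings of $(1,\mu)$ and of $(0,P_\nu)$ for every row $P_\nu$ of $P$.

This ideal is graded by degree in $u,v$ and has no nonzero component of degree below $N$. Its component of degree $N$ consists of the encodings of the left $\mathcal W$-linear combinations of these rows. Therefore
$$s\,v^N\in I\iff s\in J.\tag{6}$$

Order monomials first by the exponent of $u$, then by the exponent of $v$, and then degree-lexicographically in the generators of $\mathcal W$. The generators of $I$ have total degree at most $d=N+2\ge4$. By Proposition 1, $I$ has a Gröbner basis $G$ with degrees at most
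$$2(d^2/2+d)^{2^{4m+1}}\le2(3d^2/4)^{2^{4m+1}}\le d^{\,2^{4m+2}}.$$

Choose a safe $s\in J$ with the least possible leading monomial. The leading monomial of some $\gamma\in G$ divides that of $sv^N$. By the choice of order, no monomial of $\gamma$ contains $u$ or has an exponent of $v$ above $N$. As $I$ has no components of degree below $N$, we get $\gamma=s'v^N$ for some $s'\in\mathcal W$. By (6), $s'\in J$.

There is a scalar multiple $b$ of a monomial such that $bs'$ and $s$ have the same leading term, and hence the same degree. Suppose $s'$ were not safe. The part of $s-bs'$ of degree $\deg s$ is $\operatorname{sym}s-\operatorname{sym}b\operatorname{sym}s'$, and $\pi$ would map it to $\pi(\operatorname{sym}s)\neq0$. Then $s-bs'$ would be a safe element of $J$ with a smaller leading monomial than $s$. This contradiction shows that $s'$ is safe, and it satisfies the degree bound. □

*Proof of Theorem 1.* We may assume that $B$ has exactly $n$ states. Suppose $f_B\neq0$, and put
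$$y=\sum_{\ell\ge0}t^\ell\,T^\ell(\varphi),\qquad g_\ell=\sum_{|w|=\ell}f_B(w)\,x_w,\qquad g=\iota y=\sum_{\ell\ge0}t^\ell g_\ell .$$
The last equality is (4). The $\ell$-th summands have no positive exponents and have degree at most $-2\ell$. Each monomial therefore occurs in only finitely many of them, and the sums are well defined.

The coefficient of a monomial in $g$ is a polynomial in $t$, whose coefficient of $t^\ell$ comes from $g_\ell$. Thus a monomial occurs in $g$ exactly when it occurs in some $g_\ell$. By Lemma 1, $g\ne0$.

We now write down a linear system for $g$. For a move $\tau=(h,a)$ on tape $i$, put
$$\Theta_\tau=\begin{cases}(z_h-a)\,\partial_h&\text{if $h$ is a left head,}\\ \partial_h\,(z_h-a)&\text{if $h$ is a right head.}\end{cases}$$
This operator multiplies by $\theta_{i,a}$ on the side of $h$, so it undoes $X_\tau$. Its symbol is $z_h\xi_h$.

For each move $\tau$ and state $q$, let $Y_{\tau,q}=X_\tau(y_q)$. These elements form a column $Y$ of length $N=2mkn$. The identity $y=\varphi+tT(y)$ becomes
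$$\Theta_\tau\cdot Y_{\tau,q}-t\sum_{\tau',q'}M_{\tau'}(q,q')\,Y_{\tau',q'}=\varphi_q .$$
So $P\cdot Y=c$, where $P$ has the form required by Lemma 3 and $c$ is a column of scalars. The same identity gives $g=\iota\varphi+\mu Y$, where $\mu_{\tau,q}=t\,(\iota M_\tau)_q$.

Lemma 3 provides a safe $s$ with $\deg s\le D(m,k,n)$ and a row $R$ over $\mathcal W$ with $s\mu=RP$. Therefore
$$s\cdot g=s\cdot(\iota\varphi)+RP\cdot Y=s\cdot(\iota\varphi)+R\cdot c\ \in\ \mathcal A .$$
By Lemma 2, this element is nonzero and has degree $\deg s+\deg g$. Nonzero elements of $\mathcal A$ have nonnegative degree, so
$$\deg g\ge-\deg s\ge-D.$$

Hence some $g_\ell$ contains a monomial of degree at least $-D$. Since $\deg g_\ell\le-2\ell$, we have $\ell\le D/2$. This proves $\Phi_D(f_B)\ne0$. The second statement follows by applying the first to the difference automaton, as $\Phi_D$ is linear. □

Theorem 1 shows that Algorithm 1 is correct. We next determine the complexity of the problem it solves.

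**Theorem 2.** *Fix $m\ge1$. Equivalence of weighted biautomata with $m$ tapes and rational weights written in binary is $\mathrm{C_=L}$-complete under logspace many-one reductions. The alphabet may be part of the input.*

*Proof.* Form the difference automaton. Multiply all its weights by the product $b$ of their denominators. This multiplies $f_B(w)$ by $b^{|w|+2}$ and so preserves whether $f_B=0$. Iterated multiplication and division of integers are possible in logspace [14], so we may assume that all weights are integers.

For fixed $m$, both $D=D(m,k,n)$ and $\dim\mathcal T_D$ are polynomial in $kn$. By (3), every nonzero matrix entry of $X_\tau$ is a quotient of products of $O(D)$ integers of logarithmic length. The integer matrix $\sum_\tau M_\tau\otimes X_\tau$ of $T$ is thus computable in logspace.

By (4), each coordinate of the fingerprint is an entry of an iterated product of such matrices and of the initial and final vectors. It is therefore a GapL function of the automaton and the coordinate. The sum of the squares of all coordinates is again in GapL. By Theorem 1, it vanishes exactly when the two automata are equivalent.

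Hardness holds already for ordinary weighted automata. Given a GapL function and an input, pad the computations so that all have the same length. Regard each edge of the configuration graph as the move $(1,\mathsf l,0)$ with weight $1$. Make the accepting configurations final in one copy and the rejecting configurations final in another. The copies are equivalent exactly when the function value is zero. □

In other words, a fixed number of additional tapes and a second head on each tape leave the complexity class of weighted equivalence unchanged. If $m$ is part of the input, Algorithm 1 still decides equivalence, in doubly exponential time.

### 3.2 Counterexamples

An equivalence oracle must also return an input on which the two models differ.

**Corollary 1.** *Two inequivalent weighted biautomata in characteristic zero with $n$ states in total differ on an input of length at most $D(m,k,n)/2$. For fixed $m$ and rational weights, a shortest such input can be found in deterministic polynomial time.*

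*Proof.* Only inputs of at most this length enter the fingerprint, which proves the bound.

Let $B$ be the difference automaton. A *pattern* is a tuple of words over $\Sigma\cup\{*\}$, where $*$ matches any one letter. Given a pattern of total length $\ell$, store the positions of all heads in the state of $B$. Allow a move only if its tape of the pattern is not exhausted and its letter matches. Keep the final weights only where all tapes of the pattern are exhausted.

The new automaton has at most $n(\ell+1)^{2m}$ states. It agrees with $f_B$ on matching inputs and is zero elsewhere. By Theorem 2, we can thus test in polynomial time whether a pattern matches a counterexample. Try the patterns consisting only of $*$ in order of total length, of which there are polynomially many within the bound. In the first successful pattern, fix the letters one at a time. □

### 3.3 One-way tapes

If only left heads are used, every nonzero operator is safe. A dimension count then replaces Lemma 3 and gives a much smaller depth.

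**Theorem 3.** *If $M_\tau=0$ for all moves of right heads, Theorem 1 holds with $4m^2kn$ in place of $D(m,k,n)$. For rational weights, equivalence of such automata can be decided deterministically in time $(mkn)^{O(m)}$ times a polynomial in the length of the weights.*

*Proof.* Repeat the proof of Theorem 1 with left heads only. Now $N=mkn$, the algebra $\mathcal W$ has $2m$ generators, and $\pi$ is injective. It suffices to find a nonzero $s\in J$ of degree at most $j=4mN$.

Put $d_j=\dim\mathcal W_j=\binom{j+2m}{2m}$. The map $R\mapsto RP$ from $\mathcal W_{j-2}^{1\times N}$ to $\mathcal W_j^{1\times N}$ is injective, since it raises the largest degree of an entry by exactly $2$. Its cokernel has dimension
$$N(d_j-d_{j-2})\le2N(d_j-d_{j-1})=\frac{4mN}{j+2m}\,d_j<d_j .$$
So the map $s\mapsto s\mu$ from $\mathcal W_j$ to this cokernel has a nonzero kernel, and that kernel lies in $J$.

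Finally, $\dim\mathcal T_{4mN}\le(3(2N+1))^{2m}$, which gives the running time. □

## 4 Language theoretical properties

**Language equivalence.** For biDFAs, the whole fingerprint fits into one integer.

**Corollary 2.** *For every $k$ and $n$ there is a finitely supported function $\omega:\Sigma^*\to\mathbb N$ such that, for languages $L_1,L_2$ recognised by biDFAs with at most $n$ states each,*
$$L_1=L_2\iff\sum_{w\in L_1}\omega(w)=\sum_{w\in L_2}\omega(w).$$
*The value $\omega(w)$ can be computed in time polynomial in $k$, $n$ and $|w|$. The sum can be computed from a biDFA in time polynomial in $k$ and $n$. Moreover, equivalence of arbitrary biDFAs is in $\mathrm{C_=L}$.*

*Proof.* Use depth $D=D(1,k,2n)$. By (3), all coefficients of $x_w$ are nonnegative integers. Each coordinate of the fingerprint of a language thus lies between $0$ and the corresponding coordinate for $\Sigma^*$. Let $b$ be one more than the largest coordinate for $\Sigma^*$.

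Read a fingerprint as the digits of a number in base $b$, and let $\omega(w)$ be the number obtained for $\{w\}$. No carries occur when these numbers are added over a language, so the sum determines its fingerprint. Theorem 1 gives the stated equivalence. All these numbers come from polynomially many products of the matrices in Section 3, which gives the time bounds. The last claim is a case of Theorem 2. □

**Minimisation.** The minimisation problem asks whether a given biDFA has an equivalent biDFA with at most a given number of states. It was shown to be NP-complete for regular languages in [10].

**Corollary 3.** *The biDFA minimisation problem is NP-complete, with no restriction on the language or the centre function.*

*Proof.* Guess a biDFA that meets the bound and is no larger than the input, and check it by Theorem 2. NP-hardness is proved in [9]. □

**Grammars and Mealy machines.** Bidirectional Mealy machines are suggested as a next model in [10]. We take them to be biDFAs whose transitions also emit words. The output may be assembled in order of emission, or in the order of the input positions that produced it. In the probabilistic version, transitions have rational probabilities.

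**Corollary 4.** *The following problems are in $\mathrm{NC}^2$:*

1. *Given two linear context-free grammars that are promised to be unambiguous, do they generate the same language?*
2. *Given two probabilistic bidirectional Mealy machines, with either output convention, do they have the same output distribution on every input?*

*Proof.* For 1, remove chain rules by the usual reachability computation. This is possible in $\mathrm{NC}^2$ and preserves unambiguity. With new nonterminals, split the remaining rules into the forms $A\to aA'$, $A\to A'a$ and $A\to\lambda$. These are the left moves, right moves and final weights of a biautomaton. Its behaviour counts derivations, so it is the characteristic function of the language.

For 2, put the output on a second tape. Replace each transition by a path that consumes its input letter and then its output word, and give the path the probability of the transition. The output is consumed by the left head under the first convention. Under the second, it is consumed by the head on the same side as the input head, with a right head taking the letters from last to first. The behaviour on $(w_1,w_2)$ is then the probability of output $w_2$ on input $w_1$.

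In both cases, Theorem 2 applies. □

**Skew circuits.** A noncommutative arithmetic circuit has variables and scalars at its leaves, and binary sum and product gates. It is *skew* if each product gate has a leaf as one of its inputs.

**Theorem 4.** *Given $k$ and $n$, one can construct in time polynomial in $k$ and $n$ a tuple $(H_0,\dots,H_{k-1})$ of integer matrices with the following property. Over every field of characteristic zero, every nonzero polynomial $f$ in $k$ noncommuting variables that has a skew circuit with at most $n$ nodes satisfies $f(H_0,\dots,H_{k-1})\neq0$.*

*Proof.* Call the variables $\zeta_0,\dots,\zeta_{k-1}$, and add a node for the constant $1$. The column $y$ of polynomials computed at the nodes satisfies
$$y=c+Zy+\sum_a\big(A_a\,\zeta_a\,y+A'_a\,y\,\zeta_a\big),$$
where $c$ is a scalar column and $Z,A_a,A'_a$ are scalar matrices. The matrix $Z$ records sums and multiplications by scalars. It is nilpotent because the circuit is acyclic.

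Move $Zy$ to the left and multiply by $(I-Z)^{-1}$. Comparing homogeneous parts shows that the coefficient function of $f$ is the behaviour of a one-tape biautomaton with at most $n+1$ states.

Let $D=D(1,k,n+1)$, and let $X_a$ be the matrix of left multiplication by $x_{1,a}$ on $\mathcal T_D$. Applying $f(tX_0,\dots,tX_{k-1})$ to $1\in\mathcal T_D$ gives a polynomial in $t$ of degree at most $D/2$. Its coefficients are the entries of the fingerprint, so it is nonzero by Theorem 1. It is therefore nonzero at one of $t=0,1,\dots,D/2$. Take $H_a$ to be the block diagonal matrix with blocks $tX_a$ for these values of $t$. □

## 5 Discussion

In this work, we have shown that the language of a biDFA has a short, explicit and complete invariant that is independent of the centre function. The same invariant works for weighted automata in characteristic zero with a fixed number of bidirectional tapes, and for rational weights it determines the complexity of their equivalence problem. Together with Corollary 1, it implements the equivalence oracle of [10] in polynomial time whenever the target is given as a biDFA, however the states of the hypothesis are oriented.

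The method is not yet practical. Already for one tape, the depth we can prove sufficient is $(2kn+2)^{64}$. This exponent comes from the general Gröbner basis bound, and Theorem 3 suggests that the true depth may be far smaller. A fingerprint also sums over exponentially many words, so it does not replace testing when a system can only be accessed through membership queries.

Several theoretical questions remain. Our completeness result concerns weighted automata. Equivalence of biDFAs is NL-hard and lies in $\mathrm{C_=L}$, and we do not know whether it is in NL. Our proof uses characteristic zero and says nothing about finite fields. Finally, the running time depends heavily on the number of tapes. With arbitrarily many unary tapes, the problem contains identity testing for commutative branching programs, so removing this dependence would derandomise that problem too. It may nevertheless be possible to bound the length of a shortest counterexample by a polynomial in the number of states alone, as for one-way tapes [13,21].
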